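\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\arccot}{arccot}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Optimal eigenvalue rigidity for degenerate block variance profiles and for polynomials in Wigner matrices}
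\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Hermitian matrices $A+D^*WD$, where $A$ and $D$ are arbitrary deterministic matrices and $W$ is an $N\times N$ array of independent centred blocks of fixed size, with mutually comparable covariances and all moments. We prove that the eigenvalue counting function is within $N^\eps$ of the prediction of the Dyson equation, uniformly on the real line. No stability, primitivity or boundedness condition is imposed on that equation. This gives the optimal averaged local law for block variance profiles with a bounded number of blocks and any pattern of zeros, including at the singular hard edges of Kr\"uger and Renfrew. It also shows that the spectral distribution of a self-adjoint polynomial of bounded degree in boundedly many Wigner matrices and arbitrary deterministic matrices is within Kolmogorov distance $N^{-1+\eps}$ of its free counterpart.
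\end{abstract}

\section{Model and results}

Proofs of local laws usually require the equation for the deterministic approximation of the resolvent to be stable. Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK14} found a case in which stability fails and the local law survives. It is the first of the two matrices
\begin{equation}\label{examples}
\begin{bmatrix}0&X^*\\X&0\end{bmatrix},\qquad
\begin{bmatrix}Y&X^*\\X&0\end{bmatrix},
\end{equation}
where $X$ is square and has independent entries with a doubly stochastic variance matrix. At the origin there is one unstable direction. It is harmless, because the two diagonal blocks of the resolvent have exactly the same trace. This identity expresses the invariance of the matrix under congruence by $\mathrm{diag}(e^{\theta},e^{-\theta})$.

In the second matrix $Y$ is an independent Wigner matrix. The invariance is now broken, the instability remains, and the density of states diverges like $|E|^{-1/3}$. Other patterns of zero blocks produce the singularities $|E|^{-\ell/(\ell+2)}$ for every integer $\ell\ge1$ \cite{KR,Kol}. To our knowledge, no local law down to the scale of the eigenvalue spacing has been proved at these singularities.

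Our starting point is that a congruence is useful even when it is not a symmetry, since it preserves the number of negative eigenvalues. For each energy $E$ we choose a congruence that puts $H-E$ into a balanced form, and in that form we prove a local law without any stability analysis. The argument does not depend on the type of singularity, so we present it for a general model.

Fix an integer $K$. We view a $KN\times KN$ matrix $T$ as an $N\times N$ array of $K\times K$ blocks $T_{ij}$. Let
\begin{equation}\label{model}
H=A+D^*WD ,
\end{equation}
where $A=A^*$ and $D$ are arbitrary deterministic $KN\times KN$ matrices. The random matrix $W=W^*$ satisfies two assumptions.
\begin{itemize}
\item[(A1)] {\bf Independence:} The blocks $W_{ij}$, $i\le j$, are independent and centred.
\item[(A2)] {\bf Comparable blocks:} For every $p\ge2$ there is a constant $C_p$ such that
\begin{equation}\label{A2}
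\E|x^*W_{ij}y|^p\le C_p\big(\E|x^*W_{kl}y|^2\big)^{p/2}
\end{equation}
for all $x,y\in\C^K$, all $i,j$, and all $k\ne l$.
\end{itemize}
There is no normalization. Inside a block the entries may be correlated, may vanish, and may have sizes that differ by arbitrary $N$-dependent factors.

Let $\cS[T]$ be the block diagonal matrix with blocks
\begin{equation}\label{selfenergy}
\cS[T]_{ii}=\sum_{j=1}^N\E\,W_{ij}T_{jj}W_{ji}.
\end{equation}
In this definition the diagonal blocks $W_{ii}$ may be replaced by any other Hermitian random blocks obeying the upper bound \eqref{A2}. Our proof covers every such choice. For $\Im z>0$ the Dyson equation
\begin{equation}\label{MDE}
M(z)=\big(A-z-D^*\cS[DM(z)D^*]D\big)^{-1}
\end{equation}
has a unique solution with $\Im M(z):=(M-M^*)/2\ii>0$ \cite{HRS}. The function $\frac1{KN}\Tr M(z)$ is the Stieltjes transform of a compactly supported probability measure $\rho$, the density of states \cite{AEK19}.

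We write $\xi\prec\zeta$ if for all $\eps,L>0$ we have $\Prob\{\xi>N^\eps\zeta\}\le N^{-L}$ for $N\ge N_0$. Unless stated otherwise, $N_0$ depends only on $\eps$, $L$, $K$ and the constants $C_p$.

\begin{theorem}\label{main}
Assume (A1)--(A2). Then the eigenvalues $\lambda_1\le\dots\le\lambda_{KN}$ of \eqref{model} satisfy
\begin{equation}\label{counting}
\sup_{E\in\R}\Big|\#\{a:\lambda_a\le E\}-KN\rho\big((-\infty,E]\big)\Big|\prec1 .
\end{equation}
Consequently the averaged local law holds on the entire upper half plane:
\begin{equation}\label{locallaw}
\sup_{\Im z>0}\ \Im z\,\Big|\frac1{KN}\Tr\big((H-z)^{-1}-M(z)\big)\Big|\prec\frac1N .
\end{equation}
Both estimates are uniform in $A$, in $D$, and in the law of $W$.
\end{theorem}

The counting function is integer valued, so \eqref{counting} is optimal up to the factor $N^\eps$. It says that $\lambda_a$ lies between the quantiles of $\rho$ with indices $a-N^\eps$ and $a+N^\eps$. This holds in the bulk, at edges and cusps, near atoms, and where the density is infinite.

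The first application concerns matrices with independent scalar entries.

\begin{corollary}[Degenerate variance profiles]\label{wignertype}
Let $H=A+(w_{ij})$ be an $N\times N$ Hermitian matrix with $A$ deterministic. Assume that the $w_{ij}$, $i\le j$, are independent and centred, with variances $s_{ij}$ and $\E|w_{ij}|^p\le C_ps_{ij}^{p/2}$ for all $p$. Suppose that
\begin{equation}\label{lowrank}
C_*^{-1}t_{ij}\mathbf 1_{i\ne j}\le s_{ij}\le C_*t_{ij},\qquad
t_{ij}=\sum_{k,l=1}^K\sigma_{kl}f_k(i)f_l(j),
\end{equation}
for some numbers $\sigma_{kl}=\sigma_{lk}\ge0$ and $f_k(i)\ge0$. Let $\rho$ be the density of states of the equation $M=\big(A-z-\mathrm{diag}(\sum_js_{ij}M_{jj})\big)^{-1}$. Then \eqref{counting} and \eqref{locallaw} hold with $KN$ replaced by $N$. The threshold $N_0$ also depends on $C_*$, but not on $A$, $\sigma$ or $f$.
\end{corollary}

Taking indicator functions for the $f_k$ gives every block profile with $K$ groups of indices. The groups may have any sizes, the blocks may have any strengths including zero, and the variances may vary by bounded factors inside a block.

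Now let $A=0$, let the $K$ groups have equal size, and let $s_{ij}=K\sigma_{kl}/N$ on the $(k,l)$ block, with $\sigma$ independent of $N$. Assume that $\sigma$ has \emph{support}, that is, $\prod_k\sigma_{k\pi(k)}>0$ for some permutation $\pi$. Kr\"uger and Renfrew \cite[Proposition 2.1, Theorem 2.8]{KR} proved that $\rho$ then has a density, and that
\begin{equation}\label{KRsing}
\lim_{E\to0}|E|^{\ell/(\ell+2)}\rho(E)\in(0,\infty)
\end{equation}
for an integer $\ell\ge0$ determined by the zero pattern of $\sigma$.

\begin{corollary}[Rigidity at the singular hard edge]\label{hardedge}
In this setting, let $\lambda_{(1)}\le\lambda_{(2)}\le\dots$ be the moduli of the eigenvalues, and define $\gamma_j$ by $\rho([-\gamma_j,\gamma_j])=j/N$. There is $c>0$ such that, for every fixed $\gamma>0$ and all $N^\gamma\le j\le cN$,
\[
\gamma_j\asymp\Big(\frac jN\Big)^{(\ell+2)/2},\qquad |\lambda_{(j)}-\gamma_j|\prec\frac{\gamma_j}{j}.
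\]
In particular $\lambda_{(1)}\prec N^{-(\ell+2)/2}$. Here the constants also depend on $\sigma$ and $\gamma$.
\end{corollary}

The last estimate is the lower bound on the condition number conjectured in \cite{KR}. We do not address the matching upper bound.

The second application uses the freedom to correlate entries inside a block. Let $X_1,\dots,X_d$ be independent $N\times N$ matrices. Each is either Hermitian with independent entries on and above the diagonal, or has all its entries independent. The entries are real or complex and centred, the off-diagonal entries have variance $1/N$, and the $p$-th absolute moments are at most $C_pN^{-p/2}$ for all $p$. Let $B_1,\dots,B_d$ be arbitrary deterministic $N\times N$ matrices. Let $\mathbf x_1,\dots,\mathbf x_d$ be $*$-free from each other and from $(\C^{N\times N},\frac1N\Tr)$, with $\mathbf x_\nu$ standard semicircular if $X_\nu$ is of the first kind and standard circular otherwise.

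\begin{corollary}[Polynomials]\label{poly}
Let $P$ be a self-adjoint noncommutative polynomial in $2d$ variables and their adjoints, and let $\rho_P$ be the distribution of $P(\mathbf x,B)$. Then
\[
\sup_{E\in\R}\Big|\#\{\text{eigenvalues of }P(X,B)\text{ in }(-\infty,E]\}-N\rho_P\big((-\infty,E]\big)\Big|\prec1 .
\]
The threshold $N_0$ depends only on $\eps$, $L$, $d$, $\deg P$ and the $C_p$. It does not depend on the coefficients of $P$ or on the matrices $B_\nu$.
\end{corollary}

This includes, for example, the singular values of a product $X_1\cdots X_d$ at its hard edge, and sample covariance matrices with an arbitrarily ill-conditioned population covariance.

Optimal rigidity was proved for generalized Wigner matrices in \cite{EYY}. For general variance profiles, the local laws of \cite{AEK17,EKS} assume a primitive or strictly positive variance matrix and a bounded solution of the Dyson equation. The hard edge results \cite{AEK14,AltEK} cover situations in which the singular values have a bounded density at zero, and the anisotropic laws of \cite{KY} need regularity conditions on the spectrum. For a Rosenzweig--Porter-type deformation of one Wigner matrix, local laws that avoid the shape analysis of the density were obtained in \cite{CEH}. At the singularities \eqref{KRsing}, Ebke and Kr\"uger \cite{EK} computed the microscopic one-point function for Gaussian entries and $K\le3$.

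For general Kronecker matrices, the estimates of \cite{AEKN} inside the spectrum lose a high power of $\Im z$. For polynomials in Wigner matrices, local laws are known for the anticommutator \cite{And15}, at the edges for quadratic polynomials \cite{FKN}, and in the bulk under boundedness and stability hypotheses \cite{EKN}. The recent preprint \cite{BulkPoly} proves universality at bulk energies outside an exceptional set. For general polynomials on the whole real line, the Kolmogorov rate that we know of is a small, degree-dependent power of $N^{-1}$, for the mean spectral distribution in the GUE case \cite{BM}.

Theorem \ref{main} has two limitations. It concerns bounded $K$, so it does not contain the sparse profiles allowed in \cite{AEK14}. It also only counts eigenvalues: it does not exclude $N^\eps$ outliers, and it is not an entrywise law for $(H-z)^{-1}$.

Several ingredients of the proof come from earlier work. The balancing step is a variant of operator scaling, where a lower bound on a capacity yields an approximate scaling \cite{Gur}; see \cite{MS} for the relation between capacity and semicircular operators. A rescaling of the Dyson equation by powers of $\Im z$ is central in \cite{KR}. We interpolate along characteristics, as in \cite{HL,vSW}, and in \cite{ER,EHR} for vector and matrix spectral parameters. Non-Gaussian entries are handled by the approximate integration by parts of \cite{KKP}. The new steps are the use of an energy-dependent congruence to count eigenvalues, and a weighted trace norm in which the error along the characteristic grows no faster than the optimal bound (Lemma \ref{drift}).

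\section{Two deterministic lemmas}

In this section $N$ is fixed. A \emph{pair} $(A,\cS)$ consists of a Hermitian $KN\times KN$ matrix and a positivity preserving linear map on $KN\times KN$ matrices with $\Tr(B\,\cS[T])=\Tr(\cS[B]\,T)$. The maps in \eqref{selfenergy} and \eqref{MDE} are of this type. For every matrix $Z$ with $\Im Z>0$, the equation
\[
M=(A-Z-\cS[M])^{-1}
\]
has a unique solution $M(Z)$ with $\Im M>0$, and this solution is the limit of the fixed point iteration \cite{HRS}. The iterates are holomorphic and locally bounded in $Z$, so $M(Z)$ is holomorphic. With $\Gamma=\Im Z+\cS[\Im M]$ we have $\|\Gamma^{1/2}M\Gamma^{1/2}\|\le1$ and
\begin{equation}\label{wardM}
\Im M=M\Gamma M^*=M^*\Gamma M\le\Gamma^{-1}.
\end{equation}
Let $\rho$ be the density of states of the pair. We call the pair \emph{regular} if $\int\log|x|\,\rho(\dd x)>-\infty$. In that case $\rho(\{0\})=0$.

The spectrum of $M$ lies in the upper half plane. Using the principal logarithm, put
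\[
\cF(Z)=\Tr\log M(Z)-\tfrac12\Tr\big(M(Z)\cS[M(Z)]\big).
\]
Differentiating the equation gives $M^{-1}(\dd M)M^{-1}=\dd Z+\cS[\dd M]$. Multiplying by $M$ and taking the trace yields the first of the identities
\begin{equation}\label{dF}
\dd\cF=\Tr(M\,\dd Z),\qquad \cF(z)=KN\int\log\frac1{x-z}\,\rho(\dd x).
\end{equation}
The second, for scalar $z$, follows by comparing derivatives and the behaviour as $z\to\ii\infty$.

For invertible $V$, the \emph{congruent pair} is $\big(V^*AV,\ V^*\cS[V\cdot V^*]V\big)$. We mark its quantities by a superscript $V$. Then
\begin{equation}\label{congruence}
M^V(V^*ZV)=V^{-1}M(Z)(V^*)^{-1},\qquad \cF^V(V^*ZV)=\cF(Z)-2\log|\det V| .
\end{equation}
The first identity follows from uniqueness. The second is clear modulo $2\pi\ii$, and it holds exactly because the group of invertible complex matrices is connected.

The first lemma is Sylvester's law of inertia for the density of states.

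\begin{lemma}\label{sylvester}
If a pair is regular, then so is every congruent pair, and $\rho^V((-\infty,0])=\rho((-\infty,0])$.
\end{lemma}

\begin{proof}
For positive definite $\Omega$ let $\varphi(\Omega)=-\Re\cF(\ii\Omega)$. By \eqref{dF}, $\dd\varphi=\Tr(\Im M\,\dd\Omega)$, so $\varphi$ is increasing. Therefore
\begin{equation}\label{infphi}
\inf_\Omega\varphi(\Omega)=\lim_{y\downarrow0}\varphi(y)=KN\int\log|x|\,\rho(\dd x).
\end{equation}
Thus regularity means that $\varphi$ is bounded below. By \eqref{congruence}, congruences preserve this property.

Put $\Omega=(VV^*)^{-1}$. By \eqref{dF} and \eqref{congruence}, as $y\downarrow0$,
\[
\Im\cF(\ii y)\to\pi KN\rho((-\infty,0]),\qquad \Im\cF(\ii y\Omega)\to\pi KN\rho^V((-\infty,0]).
\]
Let $M_\theta=M(\ii y(1+\theta(\Omega-1)))$. The function $\theta\mapsto\Im\Tr M_\theta$ is positive and harmonic on a complex neighbourhood of $[0,1]$ that does not depend on $y$. By \eqref{wardM} and Harnack's inequality, uniformly in $\theta\in[0,1]$,
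\[
y^2\Tr M_\theta^*M_\theta\le Cy\Im\Tr M_\theta\le C'y\Im\Tr M(\ii y)\longrightarrow C'KN\rho(\{0\})=0,
\]
with constants independent of $y$. Hence $\cF(\ii y\Omega)-\cF(\ii y)=\ii y\int_0^1\Tr\big(M_\theta(\Omega-1)\big)\dd\theta$ tends to zero.
\end{proof}

We say that a pair is \emph{balanced at $\tau$} if the $K\times K$ matrix inequality
\begin{equation}\label{balanced}
\frac12\le\frac1N\sum_{j=1}^N\Im M_{jj}(\ii\tau)\le\frac32
\end{equation}
holds.

\begin{lemma}\label{balancing}
Let a pair be regular and let $0<\tau<1$. There is an invertible $K\times K$ matrix $v$ such that congruence by $V=v\oplus\dots\oplus v$ makes the pair balanced at $\tau$.
\end{lemma}

\begin{proof}
We first show that $\varphi(\Omega)\ge\log\det\Omega$. The function $y\mapsto\varphi(y\Omega)-\log\det(y\Omega)$ has derivative $\Tr(\Omega\Im M(\ii y\Omega))-KN/y$, which is at most $0$ by \eqref{wardM}. It tends to $0$ as $y\to\infty$, because $yM(\ii y\Omega)\to\ii\Omega^{-1}$. It is therefore nonnegative at $y=1$.

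For a positive definite $K\times K$ matrix $\omega$ let $\Omega=\omega\oplus\dots\oplus\omega$, and set
\[
f(\omega)=\varphi(\Omega)-\tau\log\det\Omega\ \ge\ (1-\tau)\varphi(\Omega).
\]
By \eqref{infphi}, $f$ is bounded below. The positive definite matrices form a complete Riemannian manifold with line element $\|\omega^{-1/2}(\dd\omega)\omega^{-1/2}\|_{\mathrm{HS}}$. The norm of the gradient of $f$ is
\[
N\|\omega^{1/2}\bar\mu\,\omega^{1/2}-\tau\|_{\mathrm{HS}},\qquad \bar\mu=\frac1N\sum_j\Im M_{jj}(\ii\Omega).
\]
Its infimum is zero. Otherwise the unit speed descent curve would exist for all times by completeness, and $f$ would tend to $-\infty$ along it. Choose $\omega$ with $\|\omega^{1/2}\bar\mu\,\omega^{1/2}-\tau\|\le\tau/2$, and put $v=\tau^{1/2}\omega^{-1/2}$. Then $V^*\Omega V=\tau$, and \eqref{congruence} gives \eqref{balanced}.
\end{proof}

We have no bound on $v$ or $v^{-1}$. None is needed, because the substitution $W_{ij}\mapsto v^*W_{ij}v$ preserves (A1)--(A2) with the same constants.

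\section{The local law for a balanced pair}

From now on $\cS$ is the map \eqref{selfenergy}.

\begin{proposition}\label{prop}
Fix $0<\eps<1$ and $L\ge3$, and let $\tau=N^{-1+\eps}$. Assume (A1)--(A2), and suppose that $(A,\cS)$ is balanced at $\tau$. Then $G=(A+W-\ii\tau)^{-1}$ satisfies
\[
|\Tr\log G-\cF(\ii\tau)|+\tau\,|\Tr(G-M(\ii\tau))|\le N^\eps
\]
with probability at least $1-CN^{2-L}$, provided $N\ge N_0$. The constants $C$ and $N_0$ depend only on $\eps$, $L$, $K$ and the $C_p$.
\end{proposition}

All constants in this section have the same dependence, and $N$ is large. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. Put
\[
M=M(\ii\tau),\qquad \mu=\Im M,\qquad R=\cS[\mu],\qquad \Gamma=\tau+R .
\]
The matrices $R$ and $\Gamma$ are block diagonal. We denote diagonal blocks by a single index and set $m_j=\|\mu_j\|$. By \eqref{wardM} and \eqref{balanced},
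\begin{equation}\label{mubounds}
0<\mu_j\le\Gamma_j^{-1}\le\tau^{-1},\qquad\sum_jm_j\le2KN .
\end{equation}

Balancing also gives, for some constant $C_0\ge1$ and every $p\geq 2$,
\begin{equation}\label{normalized}
R\le C_0,\qquad \E\|W_{jk}\Gamma_k^{-1/2}\|^p\le C_p'N^{-p/2}.
\end{equation}
To see this, let $\Sigma=\E W_{12}W_{21}$. For $b\ge0$, (A2) shows that $\E W_{kj}bW_{jk}$ is at most $C_2\,\E W_{12}bW_{21}$, and at least $C_2^{-1}\E W_{12}bW_{21}$ when $j\ne k$. Since $N/2\le\sum_j\mu_j\le3N/2$ and $\mu_k\le N/4$, we obtain
\[
(4C_2)^{-1}N\Sigma\le R_k\le2C_2N\Sigma .
\]
By \eqref{mubounds}, $KN\ge\sum_k\Tr R_k\mu_k\ge(8C_2)^{-1}N^2\Tr\Sigma$, which proves $R\le C_0$. Applying (A2) to the entries of $\Gamma_k^{-1/2}W_{kj}$ bounds their $p$-th moments by $C_p(\Tr\Gamma_k^{-1}\Sigma)^{p/2}\le CN^{-p/2}$. This proves the second bound in \eqref{normalized}. It holds equally for any substitute diagonal blocks used in \eqref{selfenergy}.

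\subsection{The characteristic and the control function}

For $t\in[0,1]$ and a Hermitian matrix $X$ define
\[
G=G(t,X)=\big(A+X-\ii\tau-(1-t)\cS[M]\big)^{-1},\qquad u=\cS[G-M].
\]
We will substitute $X=\sqrt t\,W$. This interpolates between $G(0,0)=M$ and the resolvent in the proposition. Put
\[
\eta=\tau+(1-t)R,\qquad s=1-t+\tau/C_0,\qquad \|B\|_\eta=\|\eta^{-1/2}B\eta^{-1/2}\| .
\]
Then $s\le2$, $\int_0^1\dd t/s\le C\log N$, and
\begin{equation}\label{eta}
\tau\le\eta,\qquad sR\le\eta,\qquad s\Gamma\le3\eta .
\end{equation}
As in \eqref{wardM},
\begin{equation}\label{wardG}
\Im G=G\eta G^*=G^*\eta G,\qquad\|\eta^{1/2}G\eta^{1/2}\|\le1 .
\end{equation}

We follow the $O(N^2)$ complex functions of $(t,X)$ listed below, which we call \emph{observables}:
\begin{itemize}
\item[(a)] $\tau\Tr(G-M)$;
\item[(b)] the entries of $Ns\,u_j$, for all $j$;
\item[(c)] the entries of $N^{\eps/4}\mu_j^{-1/2}(G-M)_{jk}\,\mu_k^{-1/2}$, for all $j,k$;
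\item[(d)] $\Tr\log G-\Tr\log M+\frac t2\Tr(M\cS[M])$.
\end{itemize}
All of them vanish at $(0,0)$. Those of types (a)--(c) have the form $F=\Tr B(G-M)$.

For types (a) and (b) we have $\|B\|_\eta\le C$. Indeed, in case (b) the matrix $B$ is block diagonal with $B_k=Ns\,\E W_{kj}bW_{jk}$, where $b$ is a matrix unit, so \eqref{normalized} and \eqref{eta} apply. For type (c), $B=N^{\eps/4}yx^*$, where the vectors $x$ and $y$ are each supported on one block and $x^*\mu x=y^*\mu y=1$.

Let $T=GBG$ for types (a)--(c), and $T=G$ for type (d). Writing $\nabla$ for the derivative in $X$, we have $\nabla F[\Delta]=-\Tr(T\Delta)$ in all cases.

The quantity that drives all the errors is
\begin{equation}\label{defU}
U=s\sum_j\|\mu_j^{1/2}u_j\mu_j^{1/2}\|_1=\frac1N\sum_jm_j\|\xi_j\|_1,\qquad
\xi_j=m_j^{-1}\mu_j^{1/2}(Ns\,u_j)\mu_j^{1/2}.
\end{equation}
The entries of $\xi_j$ are linear combinations of $K^2$ observables of type (b), with bounded constant coefficients.

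To smooth $U$, let $\phi$ be the convolution of the trace norm on $\C^{K\times K}$ with a smooth probability density supported in its unit ball. Then $\phi$ is convex, $1$-Lipschitz for the trace norm, and has bounded derivatives of every positive order. Moreover,
\begin{equation}\label{phi}
\big|\phi(\xi)-\|\xi\|_1\big|\le1,\qquad \phi'(\xi)[\xi]\ge\phi(\xi)-\phi(0)\ge\|\xi\|_1-2 .
\end{equation}
With $\delta=N^{-\eps/20}$, define
\[
\widetilde U=\frac1N\sum_jm_j\phi(\xi_j),\qquad
\Psi=e^{\delta\widetilde U}+\sum_F\sum_{\iota\in\{\pm1,\pm\ii\}}e^{\delta^2\Re(\iota F)},
\]
where $F$ runs over all observables. We call $(t,X)$ \emph{good} if $\Psi(t,X)\le4N^L$. At a good point,
\begin{equation}\label{good}
U\le C\delta^{-1}\log N,\qquad |F|\le C\delta^{-2}\log N,\qquad
\|\mu_j^{-1/2}(G-M)_{jk}\,\mu_k^{-1/2}\|\le\delta^2 .
\end{equation}
The last bound follows from the second, since $N^{-\eps/4}=\delta^5$. The next three lemmas are pointwise statements in $(t,X)$.

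\subsection{Estimates at good points}

\begin{lemma}\label{apriori}
At a good point, every matrix $B$ satisfies
\begin{equation}\label{key}
|\Tr(GBG\,u)|\le(1+\delta^2)\,\|B\|_\eta\,\frac Us .
\end{equation}
Moreover, for every observable, the matrix $\widehat T=\Gamma^{1/2}T$ satisfies
\begin{equation}\label{Tbounds}
\sum_{j,k}\|\widehat T_{jk}\|^2\le\frac{CN}s,\qquad
\sum_j\|\widehat T_{jj}\|^2\le CN,\qquad
\max_{j,k}\|\widehat T_{jk}\|\le CN^{1/2-\eps/4}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{good}, $\Im G_{jj}\le(1+\delta^2)\mu_j$. In particular $\Tr\Im G\le CN$. By \eqref{wardG} and the Cauchy--Schwarz inequality,
\[
|x^*GBGy|\le\|B\|_\eta\,(x^*\Im G\,x)^{1/2}(y^*\Im G\,y)^{1/2}
\]
for all vectors $x,y$. Hence
\begin{equation}\label{GBG}
\|\mu_j^{-1/2}(GBG)_{jk}\,\mu_k^{-1/2}\|\le(1+\delta^2)\|B\|_\eta .
\end{equation}
Since $u$ is block diagonal, the case $j=k$ and \eqref{defU} give \eqref{key}.

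By \eqref{wardM}, $\|\Gamma_j^{1/2}M_{jk}\mu_k^{-1/2}\|\le1$ and $\|\Gamma_j^{1/2}\mu_j^{1/2}\|\le1$. Together with \eqref{good} this yields
\begin{equation}\label{Gentry}
\|\Gamma_j^{1/2}G_{jk}\,\mu_k^{-1/2}\|\le2 .
\end{equation}
For types (a), (b) and (d), \eqref{GBG} and \eqref{Gentry} give $\|\widehat T_{jk}\|^2\le Cm_k$. By \eqref{mubounds}, this implies the second and third bounds in \eqref{Tbounds}. The first follows from
\[
\|\widehat T\|_{\mathrm{HS}}^2\le\frac3s\|\eta^{1/2}T\|_{\mathrm{HS}}^2\le\frac Cs\|\eta^{1/2}G\|_{\mathrm{HS}}^2=\frac Cs\Tr\Im G .
\]

For type (c), $\widehat T=N^{\eps/4}(\Gamma^{1/2}Gy)(G^*x)^*$. By \eqref{eta} and \eqref{wardG},
\begin{equation}\label{vectors}
|\Gamma^{1/2}Gy|^2\le6/s,\qquad |G^*x|^2\le2/\tau,\qquad |Gy|^2\le2/\tau .
\end{equation}
Each block of the vector $\Gamma^{1/2}Gy$ has length at most $2$, by \eqref{Gentry}. As $N^{\eps/2}/\tau=N^{1-\eps/2}$, all three bounds follow.
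\end{proof}

For $e=\{j,k\}$, with $j=k$ allowed, let $W_e$ be the Hermitian matrix that retains only the blocks $W_{jk}$ and $W_{kj}$ of $W$. Let $W'$ be an independent copy of $W$, let $\E'$ be the expectation over $W'$, and set
\[
\cL=\partial_t+\frac12\sum_e\E'\,\nabla^2[W_e',W_e'].
\]
Given an observable, we also put $\widehat G=\Gamma^{1/2}G$ and
\[
g_e=\|\widehat T_{jk}\|+\|\widehat T_{kj}\|+\|\widehat G_{jk}\|+\|\widehat G_{kj}\|,\qquad d_j=\|\widehat T_{jj}\|+\|\widehat G_{jj}\| .
\]
By \eqref{Tbounds}, at a good point
\begin{equation}\label{gd}
\sum_eg_e^2\le CN/s,\qquad\sum_jd_j^2\le CN,\qquad g_e,\,d_j\le CN^{1/2-\eps/4}.
\end{equation}

\begin{lemma}\label{drift}
At a good point, $\cL\Psi\le Cs^{-1}\big(\delta(\log N)\Psi+N\big)$.
\end{lemma}

\begin{proof}
Write $W_e'T=(W_e'\Gamma^{-1/2})\widehat T$. Then \eqref{normalized} and \eqref{gd} give, for every observable,
\begin{equation}\label{QV}
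\sum_e\E'|\nabla F[W_e']|^2\le\frac CN\sum_eg_e^2\le\frac Cs .
\end{equation}
In the same way,
\begin{equation}\label{second}
\sum_e\E'\Tr(TW_e'GW_e')=\Tr(T\cS[G])+O(1/s).
\end{equation}
Indeed, the difference consists of the terms $\E'\Tr(T_{kj}W'_{jk}G_{kj}W'_{jk})$ with $j\ne k$. If substitute diagonal blocks were used in \eqref{selfenergy}, there are also terms of this form with $j=k$. Each term is $O(g_e^2/N)$.

Since $\partial_tG=-G\cS[M]G$ and $\partial_ts=-1$, we obtain from \eqref{second}
\begin{equation}\label{LF}
\cL F=O(1/s)+
\begin{cases}
\Tr(Tu)&\text{for types (a) and (c)},\\
\Tr(Tu)-F/s&\text{for type (b)},\\
\frac12\Tr((G-M)u)&\text{for type (d)}.
\end{cases}
\end{equation}
For types (a) and (b) the trace is $O(U/s)$ by \eqref{key}. For type (d) it is at most $\delta^2U/s$ in modulus, by \eqref{good}. For type (c), we use \eqref{vectors} and the bound \eqref{good} for type (b):
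\[
|\Tr(Tu)|=N^{\eps/4}|x^*GuGy|\le\frac{2N^{\eps/4}\|u\|}\tau\le\frac{CN^{\eps/4}\delta^{-2}\log N}{N\tau s}\le\frac1s .
\]
Now let $f=\delta^2\Re(\iota F)$. We have $\cL e^f=e^f\big(\cL f+\frac12\sum_e\E'(\nabla f[W_e'])^2\big)$ and $\delta^2(U+1)\le C\delta\log N$. Therefore
\[
\cL e^f\le Cs^{-1}\delta(\log N)e^f ,
\]
except that for type (b) there is an additional term $-fe^f/s\le1/s$. There are $O(N)$ such terms.

It remains to treat $\widetilde U$. Here the precise constant in \eqref{key} matters. By \eqref{LF},
\[
\cL\xi_j=-\frac{\xi_j}s+\frac{Ns}{m_j}\,\mu_j^{1/2}\cS[GuG]_j\,\mu_j^{1/2}+O(1/s).
\]
Since $\phi$ is $1$-Lipschitz for the trace norm, $\phi'(\xi_j)[\,\cdot\,]=\Re\Tr(b_j\,\cdot\,)$ with $\|b_j\|\le1$. By \eqref{QV}, the terms containing $\phi''$ contribute $O(1/s)$ to $\cL\widetilde U$. Using \eqref{phi}, \eqref{mubounds} and the symmetry of $\cS$, we find
\[
\cL\widetilde U\le-\frac Us+\Re\Tr(GB_*G\,u)+\frac Cs,\qquad
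B_*=s\,\cS\Big[\bigoplus_j\mu_j^{1/2}b_j\mu_j^{1/2}\Big].
\]
For $x,y\in\C^K$, the Cauchy--Schwarz inequality gives
\[
|x^*(B_*)_ky|\le s\sum_j\E\,|\mu_j^{1/2}W_{jk}x|\,|\mu_j^{1/2}W_{jk}y|\le s\,(x^*R_kx)^{1/2}(y^*R_ky)^{1/2}.
\]
As $sR\le\eta$, this shows $\|B_*\|_\eta\le1$. By \eqref{key} the two terms of order $U/s$ cancel, leaving
\[
\cL\widetilde U\le\frac{\delta^2U+C}s\le\frac Cs .
\]
The bound \eqref{QV} also holds for $\widetilde U$, by convexity and \eqref{mubounds}. Thus $\cL e^{\delta\widetilde U}\le Cs^{-1}\delta e^{\delta\widetilde U}$, and the lemma follows.
\end{proof}

We now cut off $\Psi$. Let $\chi$ be a fixed smooth, concave, nondecreasing function with $\chi(r)=r$ for $r\le1$ and $\chi$ constant on $[2,\infty)$. Put
\[
\Phi=N^L\chi(\Psi/N^L).
\]
Then $\Phi\le2N^L$, the derivatives of $\Phi$ vanish where $\Psi>2N^L$, and $\Psi\le4\Phi$ at good points. By concavity and Lemma \ref{drift}, at every point
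\begin{equation}\label{LPhi}
\cL\Phi\le Cs^{-1}\big(\delta(\log N)\Phi+N\big).
\end{equation}

The next lemma controls the error caused by non-Gaussian entries. Let $\kappa=N^{-1/2+\eps/100}$. For $e=\{j,k\}$, let $\cH_e$ be the set of Hermitian matrices $\Delta$ that are supported on the blocks $(j,k)$ and $(k,j)$ and satisfy $\|\Delta\Gamma^{-1/2}\|\le\kappa$.

\begin{lemma}\label{third}
At every point $(t,X)$,
\[
\sum_e\ \sup_{\Delta_0,\dots,\Delta_3\in\cH_e}\big|\nabla^3\Phi(t,X+\Delta_0)[\Delta_1,\Delta_2,\Delta_3]\big|\le\frac{CN^{-\eps/100}}s\,\Phi(t,X).
\]
\end{lemma}

\begin{proof}
We omit $t$ from the notation. Suppose first that $X$ is good. For an observable $F$ put $q_e=\kappa g_e+\kappa^2d_jd_k$, evaluated at $X$. By \eqref{gd},
\begin{equation}\label{q}
q_e\le CN^{-\eps/5},\qquad\sum_eq_e^2\le CN^{\eps/25}/s .
\end{equation}
For directions in $\cH_e$, the derivative $\nabla^nF(X)$ is a signed sum of at most $n!$ traces
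\[
\Tr(\Delta_1T\,\Delta_2G\cdots\Delta_nG),
\]
with the directions permuted. Expand such a trace over closed walks of length $n$ on $\{j,k\}$. A step that stays in place contributes a block of norm at most $\kappa g_e$. A step from $j$ to $k\neq j$ contributes at most $\kappa d_k$, and a step back contributes at most $\kappa d_j$. The last two kinds of step occur equally often, say $l\le n/2$ times each. The walk therefore contributes at most $Kq_e^{\,n-l}$, and
\[
|\nabla^nF(X)|\le K\,n!\,2^nq_e^{\lceil n/2\rceil},\qquad n\ge1 .
\]
Since $F$ is real analytic and $q_e$ is small, we may sum the Taylor series. For $\Delta_0\in\cH_e$ and $n=1,2,3$ this gives
\begin{equation}\label{shifted}
|F(X+\Delta_0)-F(X)|\le Cq_e,\qquad|\nabla^nF(X+\Delta_0)|\le Cq_e^{\lceil n/2\rceil}.
\end{equation}

Bounds of the form \eqref{shifted} survive composition with smooth functions having bounded derivatives, because $n\mapsto\lceil n/2\rceil$ is subadditive. They also survive weighted averages, if $q_e^2$ is replaced by the corresponding average. Hence \eqref{q} and \eqref{shifted} hold for $\widetilde U$, with suitable numbers $q_e$.

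Write $\Psi=\sum_fe^f$, let $q_{f,e}$ be the numbers attached to the exponent $f$, and put
\[
\bar q_e^{\,2}=\Psi(X)^{-1}\sum_fe^{f(X)}q_{f,e}^2 .
\]
These numbers again satisfy \eqref{q}. Each exponent carries a factor $\delta$ or $\delta^2$. We conclude that
\begin{equation}\label{Psishift}
\Psi(X+\Delta_0)\le2\Psi(X),\qquad|\nabla^n\Psi(X+\Delta_0)|\le C\delta\,\Psi(X)\,\bar q_e^{\,\lceil n/2\rceil}\quad(n=1,2,3).
\end{equation}
Since $\Psi(X)\le4N^L$, the chain rule yields $|\nabla^3\Phi(X+\Delta_0)|\le C\delta\,\Phi(X)\,\bar q_e^{\,2}$. Summing over $e$ proves the claim, because $\delta N^{\eps/25}=N^{-\eps/100}$.

If $X$ is not good, the left side of the claim vanishes. Otherwise $\Psi(X+\Delta_0)\le2N^L$ for some $e$ and some $\Delta_0\in\cH_e$. The first bound in \eqref{Psishift}, applied at the good point $X+\Delta_0$ with the shift $-\Delta_0$, would then show that $X$ is good.
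\end{proof}

\subsection{Proof of Proposition \ref{prop}}

Let $X=\sqrt t\,W$. For a fixed model, $\Phi$ and its derivatives up to third order are bounded. Thus $\E\,\Phi(t,X)$ is continuous on $[0,1]$, and for $t>0$
\[
\frac{\dd}{\dd t}\E\,\Phi(t,X)=\E\,\partial_t\Phi+\frac1{2\sqrt t}\sum_e\E\,\nabla\Phi(t,X)[W_e].
\]
Expand the $e$-th term around $X^e=X-\sqrt t\,W_e$, which is independent of $W_e$. The term of order zero has mean zero. The term of order one has mean $\sqrt t\,\E\nabla^2\Phi(t,X^e)[W'_e,W'_e]$, and in it we replace $X^e$ by $X$ at the cost of a third derivative. This gives
\[
\frac{\dd}{\dd t}\E\,\Phi\le\E\,\cL\Phi+C\sum_e\E\sup\big|\nabla^3\Phi(t,X-\theta W_e)[\Delta_1,\Delta_2,\Delta_3]\big|,
\]
where the supremum is over $\theta\in[0,1]$ and $\Delta_1,\Delta_2,\Delta_3\in\{W_e,W'_e\}$.

On the event that $W_e,W_e'\in\cH_e$ for all $e$, Lemma \ref{third} bounds the remainder. By \eqref{normalized}, the complement of this event has probability smaller than any power of $N^{-1}$. Lemma \ref{third} with $\Delta_0=0$ and multilinearity give, at every point,
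\[
|\nabla^3\Phi[\Delta_1,\Delta_2,\Delta_3]|\le CN^{L+1}\prod_{r=1}^3\kappa^{-1}\|\Delta_r\Gamma^{-1/2}\| .
\]
By H\"older's inequality, the complement therefore contributes at most $1$. Together with \eqref{LPhi} we obtain
\[
\frac{\dd}{\dd t}\E\,\Phi\le\frac Cs\big(N^{-\eps/100}\,\E\,\Phi+N\big).
\]
Now $\Phi(0,0)\le CN^2$ and $\int_0^1\dd t/s\le C\log N$. Gronwall's inequality gives $\E\,\Phi(1,W)\le CN^2$. By Markov's inequality, $(1,W)$ is good with probability at least $1-CN^{2-L}$. The bound \eqref{good} for the observables (a) and (d) proves the proposition.\qed

\section{Proofs of Theorem \ref{main} and its corollaries}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\eps\in(0,1)$ and $L\ge3$, and let $\tau=N^{-1+\eps}$. Assume first that $D$ is invertible. Let $E$ satisfy $\int\log|x-E|\,\rho(\dd x)>-\infty$. By Fubini's theorem this holds for almost every $E$.

The pair $\big(A-E,\ D^*\cS[D\cdot D^*]D\big)$ is then regular. Apply to it the congruence by $D^{-1}$, and then the congruence by the matrix $V$ of Lemma \ref{balancing}. The same congruences transform $H-E$ into
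\[
\widetilde H=V^*(D^*)^{-1}(A-E)D^{-1}V+V^*WV .
\]
This matrix satisfies the hypotheses of Proposition \ref{prop}. Let $\nu_1$ be its eigenvalue counting measure, and let $\nu_0$ be $KN$ times its density of states. By Sylvester's law of inertia and Lemma \ref{sylvester},
\[
\nu_1((-\infty,0])=\#\{a:\lambda_a\le E\},\qquad\nu_0((-\infty,0])=KN\rho((-\infty,E]).
\]

Let $h(x)=\arccot x-x/(1+x^2)$, with $\arccot$ taking values in $(0,\pi)$. Then $h(-\infty)=\pi$, $h(+\infty)=0$ and $h'(x)=-2(1+x^2)^{-2}$. Hence
\[
|h(x)-\pi\mathbf 1_{x\le0}|\le\frac{\pi}{1+x^2}.
\]
On the other hand,
\[
h(x/\tau)=\Im\log\frac1{x-\ii\tau}-\Re\frac\tau{x-\ii\tau},\qquad\frac1{1+(x/\tau)^2}=\Im\frac\tau{x-\ii\tau}.
\]
By Proposition \ref{prop} and \eqref{dF}, the integrals of both functions against $\nu_1-\nu_0$ are at most $N^\eps$ in modulus. By \eqref{balanced}, the integral of the second function against $\nu_0$ is at most $2KN\tau=2KN^\eps$. Therefore
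\begin{equation}\label{fixedE}
\Prob\Big\{\big|\#\{a:\lambda_a\le E\}-KN\rho((-\infty,E])\big|>CN^\eps\Big\}\le CN^{2-L}.
\end{equation}

The constants do not depend on $E$. Approximating an arbitrary $E$ from the right and from the left and using Fatou's lemma, we obtain \eqref{fixedE} for every $E$, and also for open half lines. Take a union bound over the $KN$ quantiles
\[
\inf\{E:\rho((-\infty,E])\ge a/(KN)\},\qquad a=1,\dots,KN.
\]
By monotonicity, the supremum in \eqref{counting} is then at most $CN^\eps+1$ with probability at least $1-CN^{3-L}$.

If $D$ is singular, keep $N$ fixed and take invertible matrices $D_n\to D$. The eigenvalues converge for each realization of $W$. The solutions of \eqref{MDE} are bounded by $1/\Im z$, and every limit point solves the equation for $D$. By uniqueness, the densities of states converge weakly. The Kolmogorov distance is lower semicontinuous under weak convergence, so Fatou's lemma gives the same bound for $D$.

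Since $\eps$ and $L$ were arbitrary, this proves \eqref{counting}. Integration by parts and $\int_\R|x-z|^{-2}\dd x=\pi/\Im z$ give \eqref{locallaw}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{wignertype}]
Let $x_i=(f_k(i)^{1/2})_{k=1}^K\in\R^K$. We construct blocks $W_{ij}$ with $x_i^*W_{ij}x_j=w_{ij}$. Fix $i\le j$, and define $\alpha\in\R^{K\times K}$ by
\[
\alpha_{kl}=\big(\sigma_{kl}f_k(i)f_l(j)\big)^{1/2}.
\]
Its squared Euclidean length is $t_{ij}$. If $i<j$, let $g$ be an independent standard real Gaussian vector in $\alpha^\perp$. If $i=j$, let $g=0$. Put
\[
\zeta=w_{ij}\,\alpha/t_{ij}+g,\qquad(W_{ij})_{kl}=\sigma_{kl}^{1/2}\zeta_{kl},\qquad W_{ji}=W_{ij}^* .
\]
The first term of $\zeta$ is omitted when $t_{ij}=0$, in which case $w_{ij}=0$. Then $x_i^*W_{ij}x_j=\sum_{k,l}\alpha_{kl}\zeta_{kl}=w_{ij}$.

For $i<j$, \eqref{lowrank} shows that the covariance of $\zeta$ is comparable to the identity. Hence, for all $i\ne j$,
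\[
\E|x^*W_{ij}y|^2\asymp\sum_{k,l}\sigma_{kl}|x_k|^2|y_l|^2 .
\]
The corresponding upper bound holds for all moments and all $i,j$. Thus (A1)--(A2) hold.

Let $D$ be block diagonal with blocks $x_ie_1^*$, and let the deterministic part have blocks $A_{ij}e_1e_1^*$. The matrix \eqref{model} is then the direct sum of $H$ and a zero matrix of size $(K-1)N$. The solution of \eqref{MDE} is the direct sum of the solution in the corollary and $-1/z$. The added zero eigenvalues cancel in \eqref{counting} and \eqref{locallaw}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{hardedge}]
By \eqref{KRsing}, there is $c>0$ such that $\gamma_j\asymp(j/N)^{(\ell+2)/2}$ and $\gamma_{j+1}-\gamma_j\asymp\gamma_j/j$ for $j\le2cN$. Let $\eps<\gamma$ and $r=\lceil N^\eps\rceil$. Corollary \ref{wignertype} gives $\gamma_{j-r}\le\lambda_{(j)}\le\gamma_{j+r}$ with probability at least $1-N^{-L}$. This proves the rigidity estimate. For the last assertion, use $\lambda_{(1)}\le\lambda_{(j)}$ with $j=\lceil N^\gamma\rceil$ and $\gamma$ arbitrarily small.
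\end{proof}

\begin{proof}[Proof of Corollary \ref{poly}]
We use the self-adjoint linearization of \cite{And13}, in the form given in \cite[Section 3]{BMS}. It provides a self-adjoint $K\times K$ matrix
\[
\Lambda=\begin{bmatrix}0&b\\b^*&Q\end{bmatrix}
\]
with entries of degree at most one, such that $Q$ has a polynomial inverse and $P=-bQ^{-1}b^*$. It is built monomial by monomial, so $K$ is bounded in terms of $d$ and $\deg P$.

By the Schur complement formula, $\Lambda-Ee_1e_1^*$ is congruent to $(P-E)\oplus Q$. Every evaluation of $Q$ is invertible. Scaling all variables to zero therefore shows that $Q(X,B)$ has exactly $n_-N$ negative eigenvalues, where $n_-$ is the number of negative eigenvalues of $Q(0)$. With $H_E=\Lambda(X,B)-Ee_1e_1^*\otimes1$ we obtain
\begin{equation}\label{inertia}
\#\{\text{eigenvalues of }P(X,B)\text{ in }(-\infty,E]\}=\#\{\text{eigenvalues of }H_E\text{ in }(-\infty,0]\}-n_-N .
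\end{equation}
The same holds for open half lines.

These identities remain true for $(\mathbf x,B)$, with traces of spectral projections in place of eigenvalue counts. Indeed, Sylvester's law holds in a tracial von Neumann algebra. If $\Pi$ is the nonnegative spectral projection of $V^*hV$, then the range of $V\Pi$ meets the negative spectral subspace of $h$ trivially. So the negative spectral projection of $h$ has trace at most that of $1-\Pi$, and equality follows by symmetry. The same argument applies to $-h$.

The random part $W$ of $H_E$ is a sum of terms $a_\nu\otimes X_\nu$ with $a_\nu=a_\nu^*$ for Hermitian $X_\nu$, and terms $a_\nu\otimes X_\nu+a_\nu^*\otimes X_\nu^*$ otherwise. For $i\ne j$, the variable $x^*W_{ij}y$ is a linear combination of at most $2d$ independent entries, with coefficients that do not depend on $i,j$. For $i=j$ the triangle inequality gives the same upper bounds on its moments. Thus (A1)--(A2) hold, with constants independent of the $a_\nu$.

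In \eqref{selfenergy}, use the diagonal blocks obtained when the $X_\nu$ are GUE or complex Ginibre matrices. Then $\cS$ is exactly the $\C^{KN\times KN}$-valued covariance of the semicircular element obtained from $W$ by substituting $\mathbf x_\nu$ for $X_\nu$. The operator-valued resolvent of such an element, shifted by a deterministic matrix, solves \eqref{MDE} with $D=1$ \cite[Chapters 9--10]{MiS}. So the density of states of $H_E$ is the distribution of $\Lambda(\mathbf x,B)-Ee_1e_1^*\otimes1$.

Theorem \ref{main}, together with \eqref{inertia} and its free version, now gives the claimed estimate for each fixed $E$, for closed and for open half lines. A union bound over the quantiles of $\rho_P$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AEK14} O. Ajanki, L. Erd\H{o}s, T. Kr\"uger. Local semicircle law with imprimitive variance matrix. \emph{Electron. Commun. Probab.} 19, 2014. arXiv:1311.2016.
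\bibitem{AEK17} O. Ajanki, L. Erd\H{o}s, T. Kr\"uger. Universality for general Wigner-type matrices. \emph{Probab. Theory Related Fields} 169, 2017.
\bibitem{AEK19} O. Ajanki, L. Erd\H{o}s, T. Kr\"uger. Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probab. Theory Related Fields} 173, 2019.
\bibitem{AltEK} J. Alt, L. Erd\H{o}s, T. Kr\"uger. Local law for random Gram matrices. \emph{Electron. J. Probab.} 22, 2017.
\bibitem{AEKN} J. Alt, L. Erd\H{o}s, T. Kr\"uger, Yu. Nemish. Location of the spectrum of Kronecker random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Stat.} 55, 2019.
\bibitem{And13} G. W. Anderson. Convergence of the largest singular value of a polynomial in independent Wigner matrices. \emph{Ann. Probab.} 41, 2013.
\bibitem{And15} G. W. Anderson. A local limit law for the empirical spectral distribution of the anticommutator of independent Wigner matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Stat.} 51, 2015.
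\bibitem{BM} M. Banna, T. Mai. H\"older continuity of cumulative distribution functions for noncommutative polynomials under finite free Fisher information. \emph{J. Funct. Anal.} 279, 2020.
\bibitem{BMS} S. Belinschi, T. Mai, R. Speicher. Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. \emph{J. Reine Angew. Math.} 732, 2017.
\bibitem{BulkPoly} \emph{Bulk universality for polynomials of Wigner matrices.} Preprint, arXiv:2612.10014, 2026.
\bibitem{CEH} G. Cipolloni, L. Erd\H{o}s, J. Henheik. On a Rosenzweig--Porter-type model. arXiv:2607.02446, 2026.
\bibitem{EK} M. Ebke, T. Kr\"uger. Universal scaling limits at the spectral singularity of structured random matrices. arXiv:2511.19308, 2025.
\bibitem{EHR} L. Erd\H{o}s, J. Henheik, V. Riabov. Cusp universality for correlated random matrices. Preprint, 2024.
\bibitem{EKN} L. Erd\H{o}s, T. Kr\"uger, Yu. Nemish. Local laws for polynomials of Wigner matrices. \emph{J. Funct. Anal.} 278, 2020.
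\bibitem{EKS} L. Erd\H{o}s, T. Kr\"uger, D. Schr\"oder. Cusp universality for random matrices I: local law and the complex Hermitian case. \emph{Comm. Math. Phys.} 378, 2020.
\bibitem{ER} L. Erd\H{o}s, V. Riabov. Eigenstate thermalization hypothesis for Wigner-type matrices. \emph{Comm. Math. Phys.} 405, 2024.
\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.} 229, 2012.
\bibitem{FKN} J. Fronk, T. Kr\"uger, Yu. Nemish. Norm convergence rate for multivariate quadratic polynomials of Wigner matrices. \emph{J. Funct. Anal.} 287, 2024.
\bibitem{Gur} L. Gurvits. Classical complexity and quantum entanglement. \emph{J. Comput. System Sci.} 69, 2004.
\bibitem{HRS} J. W. Helton, R. Rashidi Far, R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.}, 2007.
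\bibitem{HL} J. Huang, B. Landon. Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. \emph{Probab. Theory Related Fields} 175, 2019.
\bibitem{KKP} A. Khorunzhy, B. Khoruzhenko, L. Pastur. Asymptotic properties of large random matrices with independent entries. \emph{J. Math. Phys.} 37, 1996.
\bibitem{KY} A. Knowles, J. Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169, 2017.
\bibitem{Kol} O. Kolupaiev. Anomalous singularity of the solution of the vector Dyson equation in the critical case. arXiv:2108.08684, 2021.
\bibitem{KR} T. Kr\"uger, D. Renfrew. Singularity degree of structured random matrices. arXiv:2108.08811, 2021.
\bibitem{MS} T. Mai, R. Speicher. Fuglede--Kadison determinants of matrix-valued semicircular elements. Preprint, 2024.
\bibitem{MiS} J. A. Mingo, R. Speicher. \emph{Free Probability and Random Matrices.} Springer, 2017.
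\bibitem{vSW} P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24, 2019.
\end{thebibliography}

\end{document}
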